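# A short proof of the ellipsoid fitting thresholds for shifted Gaussian data

Claude

*Autonomous unpublished manuscript*

*Leave-one-out residuals and third moments*

## Abstract

Translate $n\sim\alpha d^2$ standard Gaussian points of $\mathbb R^d$ by a vector $m_d$. The note [1] proves that the threshold for a centered ellipsoid fit stays at $1/4$, and that below it the best condition number has order $1+\|m_d\|/\sqrt d$. It also proves that shifts of size $o(\sqrt d)$ preserve the threshold for each prescribed condition number. We give a shorter proof of these results at full strength, using fewer facts about unshifted samples.

Two elementary estimates replace the two long arguments of [1]. A leave-one-out inequality replaces the extraction of a residual gap from a formal proof. A bound on empirical third moments makes it unnecessary to correct the dual certificate, and also yields the lower bound on the condition number and the limiting fitting error. An appendix derives the unshifted condition-number threshold, which [1] imports from a Rocq development, from results in the literature.

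## 1 Statement and scope

A matrix $Q\succeq0$ *fits* a sample $X=(X_1,\dots,X_n)$ in $\mathbb R^d$ if $X_i^{\mathsf T}QX_i=1$ for all $i$. Let $\mathcal F_{n,d}(C)$ be the set of samples fitted by some $Q\succ0$ with $\operatorname{cond}(Q)=\lambda_{\max}(Q)/\lambda_{\min}(Q)\le C$. Put

$$\mathcal C(X)=\inf\{C\ge1:X\in\mathcal F_{n,d}(C)\}\in[1,\infty].$$

Let $\nu$ be the semicircle law on $[-\sqrt2,\sqrt2]$, and write $\mu(t)=\int(z-t)_+\,\nu(dz)$ and $v(t)=\int(z-t)_+^2\,\nu(dz)$. For $C>1$, define $t_C$ and $\alpha_C$ by

$$\mu(-t_C)=C\mu(Ct_C),\qquad 0<t_C<\sqrt2/C,\qquad \alpha_C=\tfrac12-v(-t_C)-v(Ct_C).\tag{1}$$

The map $C\mapsto\alpha_C$ is an increasing homeomorphism from $(1,\infty)$ onto $(0,1/4)$; see Appendix A. Call its inverse $C_\star$.

Throughout, $d\to\infty$ and $n/d^2\to\alpha\in(0,\infty)$. The points $Z_i$ are independent $\mathcal N(0,I_d)$, the shift $m_d$ is deterministic, $a_d=\|m_d\|$, and $X_i=Z_i+m_d$. We abbreviate "with probability tending to one" to w.h.p. The following three statements carry the same numbers in [1].

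**Theorem 1.1 (Small shifts).** *Assume $a_d=o(\sqrt d)$ and fix $C>1$. Then $\mathbb P\{X\in\mathcal F_{n,d}(C)\}$ tends to $1$ if $\alpha<\alpha_C$, and to $0$ if $\alpha>\alpha_C$. For $\alpha<1/4$, $\mathcal C(X)\to C_\star(\alpha)$ in probability.*

**Remark 1.2 (Sign mixtures).** A sample from $w_d\mathcal N(m_d,I_d)+(1-w_d)\mathcal N(-m_d,I_d)$ can be written as $Z_i+\sigma_im_d$, with independent signs $\sigma_i$ independent of $Z$. Multiplying the $i$th point by $\sigma_i$ produces an $\mathcal N(m_d,I_d)$ sample and changes no quadratic form. Hence every statement here about centered fits of $X$ holds for these mixtures, for all $w_d\in[0,1]$.

**Theorem 1.3 (Arbitrary shifts).** *Let $m_d$ be any deterministic sequence.*

1. *For $\alpha<1/4$ there are positive constants $c_\alpha,C_\alpha$, depending only on $\alpha$, such that w.h.p. $X$ has a positive definite fit and*

$$c_\alpha\bigl(1+a_d/\sqrt d\bigr)\le\mathcal C(X)\le C_\alpha\bigl(1+a_d/\sqrt d\bigr).\tag{2}$$

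2. *For $\alpha>1/4$ there are Borel events $\Omega_d$, with $\mathbb P(\Omega_d)\to1$, on which the system*

$$Z_i^{\mathsf T}QZ_i+\ell^{\mathsf T}Z_i+c=0\qquad(1\le i\le n)\tag{3}$$

*has no solution with $Q\succeq0$, $Q\ne0$, $\ell\in\mathbb R^d$ and $c\in\mathbb R$. Thus on $\Omega_d$ no translate $Z+m$ has a PSD fit, and no ellipsoid with any center passes through all the points.*

For unshifted points, the threshold $1/4$ was proved in [5, 7, 8], after the approximate version in [4]. Like [1], we take the unshifted theory as input. The only earlier proof of the shifted theorems that we know is the one in [1], and it has two long steps.

For nonexistence in Theorem 1.1, [1, Section 4] reopens the Rocq proof of the unshifted threshold and extracts a residual gap from its covering, barrier and ridge estimates. With Lemma 4.1 below, the statement of that threshold is enough.

For part 2 of Theorem 1.3, [1, Sections 6.3–6.4] splits the sample and corrects a dual certificate on the reserved points. This requires an inverse Gram expansion, an operator bound for quadratic features and a matrix Rademacher inequality. Lemma 6.1 shows that the linear term in (3) is too small for any correction to be needed. The same lemma gives the lower bound in (2) and leads to the fitting-error limit.

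Several short steps come from [1] and are proved again here:

- Remark 1.2 and the block matrix of Section 3;
- the cross-term estimate and the passage to $\mathcal C(X)$ in Section 5;
- the sign-invariant certificate of Section 6.3, whose dual form goes back to [7, Proposition A.1];
- the projection in Section 6.4.

Combining a leave-one-out estimate with interpolation is the method of Koehler and Sohn [7, Section 2.1]. The third-moment bound (13) is of a known type, treated in general in [2]. Our contribution is to use these last two tools to remove the two long steps.

## 2 Inputs and notation

Let $\mathbb S_d$ be the space of symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $G$ be the matrix with rows $Z_i^{\mathsf T}$, let $\overline Z$ be the sample mean, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$. Write $q_X(R)=(X_i^{\mathsf T}RX_i)_{i\le n}$ and $q=q_Z$. Then

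$$Pq_{Z+m}(R)=P\bigl(q(R)+2GRm\bigr).\tag{4}$$

If $R\succ0$ and $Pq_X(R)=0$, a positive multiple of $R$ fits $X$, because $X_1\ne0$ almost surely.

The letter $K$ denotes constants that depend only on $\alpha$ and on fixed condition-number bounds. For fixed $n$ and $d$, our events and minimization problems are semialgebraic. The events are therefore Borel, and minimizers can be chosen as Borel functions of the data.

Standard Gaussian estimates [9] give, w.h.p.,

$$\max_i\|Z_i\|\le2\sqrt d,\qquad \|\overline Z\|\le2\sqrt{d/n},\qquad \|n^{-1}G^{\mathsf T}G-I_d\|_{\rm op}\le3\sqrt{d/n}.\tag{5}$$

For large $d$ they imply $\frac n2\|\ell\|^2\le\|PG\ell\|^2\le\|G\ell\|^2\le2n\|\ell\|^2$ for every $\ell$.

We use three further facts. Each concerns only the unshifted sample, and each is also an input of [1].

**(T) Threshold.** For fixed $C>1$, $\mathbb P\{Z\in\mathcal F_{n,d}(C)\}$ tends to $1$ if $\alpha<\alpha_C$, and to $0$ if $\alpha>\alpha_C$.

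This is quoted in [1, Section 2] from a Rocq development. Since we know no published proof, we give one in Appendix A.

**(I) Interpolation** [7, Theorem 1.9]. If $\alpha<1/2$, then w.h.p., for every $y\in\mathbb R^n$ there is $\Delta\in\mathbb S_d$ with

$$Pq(\Delta)=\sqrt d\,Py,\qquad \|\Delta\|_{\rm op}\le K\Bigl(\frac{\|y\|}{d}+\frac{(\log d)^4}{\sqrt d}\|y\|_\infty\Bigr).\tag{6}$$

In [7] the target lies in the range of $Pq$. That range is $\mathbf 1^\perp$, since the $Z_iZ_i^{\mathsf T}$ are almost surely linearly independent when $n\le d(d+1)/2$. Applying the theorem to $Py$ and using $\|Py\|_\infty\le2\|y\|_\infty$ gives (6).

**(E) Fitting error** [7, Theorems 1.2 and 1.7]. Define

$$\Gamma(X)=\min_{R\succeq0,\ \operatorname{tr}R=d}\frac{\|Pq_X(R)\|^2}{nd}.\tag{7}$$

Then $\Gamma(Z)$ converges in probability to $e_\star(\alpha)=\frac2\alpha(-\omega)_+^2$, where $v(\omega)=\alpha$. The limit is positive for $\alpha>1/4$.

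## 3 Existence for both theorems

**Proposition 3.1.** *If $D>1$ and $\alpha<\alpha_D$, then for every deterministic shift sequence, w.h.p.,*

$$\mathcal C(X)\le D+K(1+a_d)/\sqrt d.\tag{8}$$

*Proof.* Put $p=d-1$. After a rotation, $X_i=(\xi_i+a_d,g_i)$ with $\xi_i\sim\mathcal N(0,1)$ and $g_i\sim\mathcal N(0,I_p)$. By (T) in dimension $p$, w.h.p. some $A$ with $I_p\preceq A\preceq DI_p$ makes $g_i^{\mathsf T}Ag_i$ constant in $i$.

Let $y_i=(\xi_i^2+2a_d\xi_i)/\sqrt p$. W.h.p. $\max_i|\xi_i|\le\log d$. Together with the law of large numbers for $\xi_i^4$ and $\xi_i^2$, this gives w.h.p.

$$\|y\|\le3(1+a_d)\sqrt{n/p},\qquad \|y\|_\infty\le2(1+a_d)(\log d)^2/\sqrt p.$$

Apply (I) to the points $g_i$. It supplies $\Delta$ such that $g_i^{\mathsf T}\Delta g_i-(\xi_i+a_d)^2$ is constant in $i$ and $\delta:=\|\Delta\|_{\rm op}\le K(1+a_d)/\sqrt d$. The matrix

$$R=\operatorname{diag}\bigl(1,\ (1+\delta)A-\Delta\bigr)$$

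satisfies $Pq_X(R)=0$ and $I_d\preceq R\preceq(D+(D+1)\delta)I_d$. ∎

If $\alpha<\alpha_C$, we can take $D<C$, and (8) proves existence in Theorem 1.1. If $\alpha<1/4$, the choice $D=C_\star(\alpha)+1$ proves existence and the upper bound in part 1 of Theorem 1.3.

## 4 From approximate to exact fits

Put $W_i=(Z_iZ_i^{\mathsf T}-I_d)/\sqrt d$ and

$$\mathcal K_d(C)=\{R\succ0:\operatorname{tr}R=d,\ \operatorname{cond}(R)\le C\}.$$

This set is compact, and its members have spectrum in $[1/C,C]$. With $\phi(x)=x^2/(1+x^2)$ and $M=4/\sqrt\alpha$, define

$$\mathcal E_C=\min_{R\in\mathcal K_d(C),\ |b|\le M}\ \frac1n\sum_{i=1}^n\phi\bigl(\langle W_i,R\rangle-b\bigr).\tag{9}$$

**Lemma 4.1.** *Let $\alpha<1/2$ and $1<C<C'$. For every deterministic sequence $\delta_d\to0$,*

$$\mathbb P\{\mathcal E_C\le\delta_d\ \text{ and }\ Z\notin\mathcal F_{n,d}(C')\}\longrightarrow0.$$

*Proof.* For $\theta=(R,b)$ write $r_i(\theta)=\langle W_i,R\rangle-b$. Let $\hat\theta=(\hat R,\hat b)$ minimize (9), and put $r=r(\hat\theta)$. Let $\theta^{(i)}$ minimize the same sum with its $i$th term omitted, chosen as a function of the other points.

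The full sum is no larger at $\hat\theta$ than at $\theta^{(i)}$, while the sum without the $i$th term is no smaller. Subtracting gives $\phi(r_i)\le\phi(r_i(\theta^{(i)}))$, that is,

$$|r_i|\le|r_i(\theta^{(i)})|.\tag{10}$$

This is the familiar comparison of training loss with leave-one-out loss.

Given the other points, $r_i(\theta^{(i)})$ has the law of $d^{-1/2}\sum_{k\le d}\lambda_k(\xi_k^2-1)-b$. Here $|\lambda_k|\le C$, $|b|\le M$, and the $\xi_k$ are independent standard normals. In the eighth power of the sum, only $O(d^4)$ terms have nonzero mean. Hence (10) gives $\mathbb Er_i^8\le K$, and

$$\|r\|_\infty\le\Bigl(\sum_ir_i^8\Bigr)^{1/8}=O_{\mathbb P}(d^{1/4}).$$

Since $x^4=\phi(x)(x^2+x^4)$, Cauchy–Schwarz also gives

$$\frac{\|r\|^2}{n}\le\sqrt{\mathcal E_C}\,\Bigl(\frac1n\sum_i(r_i^2+r_i^4)\Bigr)^{1/2}=\sqrt{\mathcal E_C}\;O_{\mathbb P}(1).$$

Apply (I) with $y=r$. We obtain $\Delta$ with $Pq(\Delta)=\sqrt d\,Pr=Pq(\hat R)$, and on $\{\mathcal E_C\le\delta_d\}$,

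$$\|\Delta\|_{\rm op}=O_{\mathbb P}\bigl(\delta_d^{1/4}+d^{-1/4}(\log d)^4\bigr)=o_{\mathbb P}(1).$$

Recall that $\lambda_{\min}(\hat R)\ge1/C$. So on this event, outside a set of vanishing probability, $\hat R-\Delta$ is positive definite with condition number at most $C'$. As $Pq(\hat R-\Delta)=0$, a multiple of it fits $Z$. ∎

## 5 Nonexistence and the limiting condition number

For every $\alpha>0$, on the event (5) and for large $d$,

$$X\in\mathcal F_{n,d}(C)\quad\Longrightarrow\quad\mathcal E_C\le8C^2a_d^2/d.\tag{11}$$

To see this, rescale a fit to $R\in\mathcal K_d(C)$ and let $b$ be the mean of the numbers $\langle W_i,R\rangle$. Then

$$|b|\le d^{-1/2}\|n^{-1}G^{\mathsf T}G-I_d\|_{\rm op}\operatorname{tr}R\le3d/\sqrt n\le M.$$

Using $\phi(x)\le x^2$ and (4),

$$\mathcal E_C\le\frac{\|Pq(R)\|^2}{nd}=\frac{4\|PGRm_d\|^2}{nd}\le\frac{8C^2a_d^2}{d}.$$

Now assume $a_d=o(\sqrt d)$ and $\alpha>\alpha_C$. A fit survives the deletion of points, so we may assume $\alpha<1/2$. Choose $C'>C$ with $\alpha_{C'}<\alpha$. By (11), Lemma 4.1 and (T),

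$$\mathbb P\{X\in\mathcal F_{n,d}(C)\}\le\mathbb P\{Z\in\mathcal F_{n,d}(C')\}+o(1)\longrightarrow0.$$

Finally, let $\alpha<1/4$ and $1<C_1<C_\star(\alpha)<C_2$. By the two halves of the threshold, w.h.p. $X$ lies in $\mathcal F_{n,d}(C_2)$ but not in $\mathcal F_{n,d}(C_1)$. Then $C_1\le\mathcal C(X)\le C_2$, which finishes the proof of Theorem 1.1. ∎

## 6 Arbitrary shifts and general quadrics

### 6.1 The linear term is small

Quadratic forms are even and linear forms are odd, so on a large sample from a symmetric law they are nearly orthogonal. A large linear term therefore cannot be cancelled.

**Lemma 6.1.** *For every $\alpha>0$, w.h.p., all $Q\succeq0$ and $\ell\in\mathbb R^d$ satisfy*

$$\|\ell\|\le K\Bigl(\frac{\operatorname{tr}Q}{\sqrt d}+\frac{\|P(q(Q)+G\ell)\|}{d}\Bigr).\tag{12}$$

*Proof.* Let $T(u_1,u_2,u_3)=\sum_i\prod_{j=1}^3\langle Z_i,u_j\rangle$, and let $\|T\|$ be the supremum of $|T|$ over unit vectors. We first show that w.h.p.

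$$\|T\|\le Kd^{3/2}.\tag{13}$$

Fix unit vectors $u_1,u_2,u_3$, and set

$$Y_i=\mathbf 1_{\{\|Z_i\|\le2\sqrt d\}}\prod_j\langle Z_i,u_j\rangle,\qquad \zeta_i=\max_j|\langle Z_i,u_j\rangle|,\qquad\lambda=\frac1{8\sqrt d}.$$

The variable $Y_i$ is symmetric, with $|Y_i|\le\zeta_i^3$ and $\lambda|Y_i|\le\zeta_i^2/4$. Since $\cosh x\le1+x^2e^{|x|}$,

$$\mathbb Ee^{\lambda Y_i}=\mathbb E\cosh(\lambda Y_i)\le1+\lambda^2\,\mathbb E\bigl[\zeta_i^6e^{\zeta_i^2/4}\bigr]\le e^{K/d}.$$

Therefore

$$\mathbb P\Bigl\{\Bigl|\sum_iY_i\Bigr|>td^{3/2}\Bigr\}\le2\exp(Kn/d-td/8).$$

Take a $1/6$-net of the sphere with at most $13^d$ points. Since $n/d=O(d)$, a large constant $t$ allows a union bound over all triples from the net. On (5) the indicators equal one, so trilinearity gives $\|T\|\le td^{3/2}+\frac12\|T\|$. This proves (13).

Now diagonalize $Q$ to get $|\langle q(Q),G\ell\rangle|\le\|T\|\operatorname{tr}Q\,\|\ell\|$. Centering changes this inner product by $\operatorname{tr}(QG^{\mathsf T}G)\langle\overline Z,\ell\rangle$. By (5), the change is at most $4\sqrt{nd}\operatorname{tr}Q\,\|\ell\|$ in absolute value. With $\rho=P(q(Q)+G\ell)$, it follows that

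$$\frac n2\|\ell\|^2\le\|PG\ell\|^2=\langle\rho,PG\ell\rangle-\langle Pq(Q),PG\ell\rangle\le\bigl(\sqrt{2n}\,\|\rho\|+Kd^{3/2}\operatorname{tr}Q\bigr)\|\ell\|.$$

Since $n\sim\alpha d^2$, this is (12). ∎

### 6.2 The lower bound on the condition number

Suppose that $Q\succ0$ fits $X$. By (4), the last term of (12) vanishes for $\ell=2Qm_d$. Thus, on the event of Lemma 6.1,

$$2\lambda_{\min}(Q)\,a_d\le\|\ell\|\le K\operatorname{tr}Q/\sqrt d\le K\sqrt d\,\lambda_{\max}(Q).$$

Together with $\operatorname{cond}(Q)\ge1$, this gives $1+a_d/\sqrt d\le(1+K/2)\operatorname{cond}(Q)$. Taking the infimum over $Q$ completes part 1 of Theorem 1.3. ∎

### 6.3 No quadric above $1/4$

Allow a free linear term in the fitting error:

$$\Lambda(Z)=\inf_{R\succeq0,\ \operatorname{tr}R=d,\ \ell\in\mathbb R^d}\frac{\|P(q(R)+G\ell)\|^2}{nd}\le\Gamma(Z).$$

**Proposition 6.2.** *For every $\alpha>0$, $\Lambda(Z)\to e_\star(\alpha)$ in probability.*

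*Proof.* Let $z$ be the unique point of least norm in the compact convex set $\{Pq(R):R\succeq0,\ \operatorname{tr}R=d\}$. Put $y=z/\|z\|$, or $y=0$ if $z=0$. Then $Py=y$, and by convexity every such $R$ satisfies

$$\langle y,q(R)\rangle\ge\|z\|=\sqrt{nd\,\Gamma(Z)}.$$

Replacing one point $Z_i$ by $-Z_i$ changes neither $y$ nor the law of the sample. The cross terms in $\mathbb E\|\sum_iy_iZ_i\|^2$ therefore vanish, and

$$\mathbb E\|G^{\mathsf T}y\|^2=\mathbb E\sum_iy_i^2\|Z_i\|^2\le\mathbb E\max_i\|Z_i\|^2\le Kd.$$

Work on the event of Lemma 6.1. Given $R$ and $\ell$, define $s$ by $\|P(q(R)+G\ell)\|=s\sqrt{nd}$. Then (12) gives $\|\ell\|\le K\sqrt d\,(1+s)$, so

$$s\ge\frac{\langle y,q(R)+G\ell\rangle}{\sqrt{nd}}\ge\sqrt{\Gamma(Z)}-\varepsilon_d(1+s),\qquad \varepsilon_d=\frac{K\|G^{\mathsf T}y\|}{\sqrt n}=O_{\mathbb P}(d^{-1/2}).$$

The variable $\varepsilon_d$ does not depend on $R$ or $\ell$. Taking the infimum yields

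$$0\le\sqrt{\Gamma(Z)}-\sqrt{\Lambda(Z)}\le\varepsilon_d\bigl(1+\sqrt{\Gamma(Z)}\bigr),$$

and (E) finishes the proof. ∎

For $\alpha>1/4$, the event $\Omega_d=\{\Lambda(Z)>0\}$ thus has probability tending to one. A solution of (3), rescaled so that $\operatorname{tr}Q=d$, would force $\Lambda(Z)=0$. Expanding the equations for a PSD fit of any translate $Z+m$, or for an ellipsoid with any center, gives a solution of (3). This completes Theorem 1.3. ∎

### 6.4 The fitting error

The fitting-error theorem [1, Theorem 6.3] is now immediate.

**Corollary 6.3.** *For every $\alpha>0$ and every deterministic $m_d$, both $\Gamma(Z+m_d)$ and $\inf_m\Gamma(Z+m)$ converge in probability to $e_\star(\alpha)$.*

*Proof.* In the coordinates of Section 3,

$$\Lambda(Z)\le\inf_m\Gamma(Z+m)\le\Gamma(Z+m_d)\le\frac dp\,\Gamma(g).$$

The first inequality follows from (4). For the last, take $R=\operatorname{diag}(0,\frac dpA)$ in (7), where $A$ attains $\Gamma(g)$ in dimension $p$. Both ends converge to $e_\star(\alpha)$. ∎

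## 7 Symmetric laws beyond the Gaussian

The passage from $\Gamma$ to $\Lambda$ needs only symmetry, isotropy and subgaussian tails.

**Proposition 7.1.** *Let the $Z_i$ instead be independent with a common centrally symmetric law of covariance $I_d$. Suppose that $\mathbb E\exp(\langle Z_1,u\rangle^2/K_0^2)\le2$ for all unit $u$, with $K_0$ fixed. If $\Gamma(Z)$ converges in probability to a constant, then $\Lambda(Z)$ has the same limit.*

*Proof.* Allow constants to depend on $K_0$. The covariance bound in (5) is then [9, Theorem 4.6.1]. The other two bounds in (5), and $\mathbb E\max_i\|Z_i\|^2\le Kd$, follow from a $1/2$-net, because $Z_i$ and $\sqrt n\,\overline Z$ are subgaussian.

In Lemma 6.1, truncate at $K\sqrt d$ and take $\lambda=c/\sqrt d$, with $c$ so small that $\lambda|Y_i|\le\zeta_i^2/(2K_0^2)$. The rest of that proof and the proof of Proposition 6.2 are unchanged. ∎

Given the unshifted error limit for mixtures that [1] uses as input, this recovers part 1 of its Theorem 7.1. We do not revisit part 2 of that theorem, on sparse shifts of non-Gaussian data.

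## A The unshifted threshold

This appendix proves the input (T), and has no counterpart in the text of [1]. It follows the Gaussian comparison scheme of Bandeira and Maillard [4]. From the main text it uses only Lemma 4.1 and (11), neither of which depends on (T).

**Cited results.** Let $\Xi,\Xi_1,\dots,\Xi_n$ be independent standard Gaussian vectors in the Euclidean space $\mathbb S_d$, and put $H_i=\sqrt{2/d}\,\Xi_i$. For a nonzero closed convex cone $\mathcal V\subset\mathbb S_d$, let $\delta(\mathcal V)=\mathbb E\|\Pi_{\mathcal V}\Xi\|_F^2$, where $\Pi_{\mathcal V}$ is the nearest-point projection.

**(a)** [4, Proposition 2.1]. Let $\psi\ge0$ be bounded and differentiable with bounded derivative. Let $B_d\subset\mathbb S_d$ be closed sets, uniformly bounded in operator norm, and set $L(U)=\inf_{R\in B_d}\frac1n\sum_i\psi(\langle U_i,R\rangle)$. Fix $s\ge0$ and $\epsilon>0$. If $L(H)\le s$ w.h.p., then $L(W)\le s+\epsilon$ w.h.p. If $L(H)\ge s$ w.h.p., then $L(W)\ge s-\epsilon$ w.h.p.

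**(b)** [3, Theorem I]. If $(\delta(\mathcal V)-n)/d\to\infty$, then w.h.p. some nonzero $R\in\mathcal V$ has $\langle H_i,R\rangle=0$ for all $i$.

**(c)** Gordon's inequality [6], combined with Gaussian concentration and [3, Proposition 10.2]. Let $\Phi:\mathbb S_d\to\mathbb R^j$ be a standard Gaussian linear map and let $t>0$. With probability at least $1-e^{-t^2/2}$,

$$\|\Phi R\|\ge\bigl(\sqrt{j-1}-\sqrt{\delta(\mathcal V)}-t\bigr)\|R\|_F\qquad\text{for all }R\in\mathcal V.$$

**The curve.** For $t\ge0$, put

$$F_C(t)=\int\operatorname{dist}(z,[t,Ct])^2\,\nu(dz)=v(-t)+v(Ct).$$

Its derivative $2\mu(-t)-2C\mu(Ct)$ is strictly increasing, negative at $0$ and positive at $\sqrt2/C$. So $t_C$ exists, is unique, and $\alpha_C=\frac12-\min F_C$.

The minimum may be taken over $[0,\sqrt2]$, so it is continuous in $C\ge1$. It is strictly decreasing, because $F_{C'}(t_C)<F_C(t_C)$ for $C'>C$. Finally, $F_1(t)=\frac12+t^2$ and $\frac14=v(0)\le\min F_C\le v(-\sqrt2/C)$. Hence $\alpha_C$ increases from $0$ to $1/4$.

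**The cone.** Let $\mathcal V_C=\{R:tI_d\preceq R\preceq CtI_d\text{ for some }t\ge0\}$. This closed convex cone satisfies

$$\delta(\mathcal V_C)/d^2\longrightarrow\alpha_C.\tag{14}$$

Indeed, let $z_1,\dots,z_d$ be the eigenvalues of $\Xi/\sqrt d$. The nearest matrix with spectrum in a given interval is obtained by clipping eigenvalues, so

$$\frac{\operatorname{dist}(\Xi,\mathcal V_C)^2}{d^2}=\min_{t\ge0}\frac1d\sum_k\operatorname{dist}(z_k,[t,Ct])^2.$$

By Wigner's theorem and convergence of the second moment, the empirical law of the $z_k$ converges to $\nu$ in quadratic Wasserstein distance, in probability. Every function $\operatorname{dist}(\cdot,[t,Ct])$ is $1$-Lipschitz, so the right side converges to $\min F_C$. Expectations converge too, since it is at most $\|\Xi\|_F^2/d^2$, which is bounded in $L^2$. Now (14) follows from $\|\Pi_{\mathcal V_C}\Xi\|_F^2=\|\Xi\|_F^2-\operatorname{dist}(\Xi,\mathcal V_C)^2$.

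**Below the threshold.** Suppose $\alpha<\alpha_C$, and choose $D\in(1,C)$ with $\alpha<\alpha_D$. By (14) and (b), w.h.p. some $R\in\mathcal K_d(D)$ has $\langle H_i,R\rangle=0$ for all $i$. By (a) with $\psi=\phi$, $\mathcal E_D\to0$ in probability. Hence $\mathcal E_D\le\delta_d$ w.h.p. for some deterministic $\delta_d\to0$. Lemma 4.1 gives $Z\in\mathcal F_{n,d}(C)$ w.h.p.

**Above the threshold.** Suppose $3\tau:=\sqrt\alpha-\sqrt{\alpha_C}>0$. Let $k=n-\lfloor\epsilon n\rfloor$, with $\epsilon>0$ fixed and so small that, for large $d$,

$$\sqrt{k-2}-\sqrt{\delta(\mathcal V_C)}\ge2\tau d,\qquad\binom nk\le e^{\tau^2d^2/4}.$$

For a set $J$ of $k$ indices,

$$\min_b\sum_{i\in J}(\langle H_i,R\rangle-b)^2=\frac2d\|\Phi_JR\|^2,$$

where $\Phi_J$ is standard Gaussian with $k-1$ rows. Apply (c) with $t=\tau d$ and take a union bound over $J$. Since $\|R\|_F^2\ge d$ on $\mathcal K_d(C)$, w.h.p. this minimum is at least $2\tau^2d^2$ for all $J$ and all $R\in\mathcal K_d(C)$.

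For large $d$ we have $k\le2\alpha d^2$. So for every such $R$ and every $b$, fewer than $k$ of the residuals $|\langle H_i,R\rangle-b|$ are below $\tau/\sqrt\alpha$. Consequently

$$\frac1n\sum_i\phi(\langle H_i,R\rangle-b)\ge\eta:=\epsilon\,\phi(\tau/\sqrt\alpha)>0.$$

Apply (a) to $\psi=\phi(\cdot-b)$ for each $b$ in a fixed finite $\eta/4$-net of $[-M,M]$. Since $\phi$ is $1$-Lipschitz, we get $\mathcal E_C\ge\eta/2$ w.h.p. But (11) with zero shift shows that, on (5), $Z\in\mathcal F_{n,d}(C)$ forces $\mathcal E_C=0$. Hence $\mathbb P\{Z\in\mathcal F_{n,d}(C)\}\to0$, and (T) is proved. ∎

## References

[1] *Centered ellipsoid fitting for non-centered Gaussian data: Thresholds, condition numbers, and fitting error.* Note dated 16 October 2026.

[2] Omar Al-Ghattas, Jiaheng Chen and Daniel Sanz-Alonso. Sharp concentration of simple random tensors, 2025. arXiv:2502.16916.

[3] Dennis Amelunxen, Martin Lotz, Michael B. McCoy and Joel A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014. arXiv:1303.6672.

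[4] Afonso S. Bandeira and Antoine Maillard. Exact threshold for approximate ellipsoid fitting of random points. *Electronic Journal of Probability*, 30, 2025. Cited with the numbering of arXiv:2310.05787.

[5] Sofia de la Cerda, Aaron Potechin, Madhur Tulsiani and Jeff Xu. Sharp phase transition for ellipsoid fitting, 2026. arXiv:2608.12415.

[6] Yehoram Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106. Springer, 1988.

[7] Frederic Koehler and Youngtak Sohn. Universality and sharp thresholds for ellipsoid fitting, 2026. arXiv:2608.27372.

[8] Theodor Misiakiewicz and Garrett G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting, 2026. arXiv:2608.10184.

[9] Roman Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
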